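# A sharp finite-sample p-value for OASIS with data-dependent scores

Claude

*Autonomous unpublished manuscript*

The OASIS test of Baharav, Tse and Salzman gives a closed form p-value bound for a contingency table, provided that its row and column scores are fixed in advance. We remove this requirement. We prove an explicit bound that holds simultaneously for all scores, uses their empirical variance, and is valid conditionally on arbitrary margins. The scores can therefore be optimized on the table being tested, without data splitting. The exponent is sharp for every table size: in the large count limit, the bound is within a polynomial factor of the exact tail probability. The constant in the finite-count correction is within a factor of two of the best possible. We also obtain finite-sample p-values for correspondence analysis and for Pearson's $X^2$. These results follow from a new concentration inequality for matrix-valued sums over a random permutation.

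---

OASIS (1) tests whether the columns of a counts matrix share a common row distribution. It projects the table of residuals onto a row score $\boldsymbol f$ and a column score $\boldsymbol c$, giving a statistic $S(\boldsymbol f,\boldsymbol c)$. Its main guarantee, Proposition 1 of (1), is that for fixed $\boldsymbol f\in[0,1]^I$ and $\|\boldsymbol c\|\le1$,

$$\mathbb P\big(|S(\boldsymbol f,\boldsymbol c)|\ge s\big)\le 2\exp\Big(-\frac{2s^2}{1-\gamma}\Big),\qquad[1]$$

where $\gamma$ measures the alignment of $\boldsymbol c$ with the column totals. This bound has two costs. First, the scores may not depend on the counts being tested, so `OASIS-opt` spends part of the data on learning them and returns a p-value that varies with the random split. Second, the variance of the row score is replaced by its worst case value $1/4$.

For one fixed pair of scores, the second cost can be addressed by Bernstein inequalities for permutation statistics (2, 3). The first requires control of a spectral norm. For tables of fixed size, the limit law of this norm is classical (4). For growing tables, the bulk of the spectrum is described in (5). Neither result gives a finite-sample p-value.

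The closest finite-sample results are the Bernstein inequalities for matrix-valued combinatorial sums of Mackey et al. (6) and Cheng and Barber (7). For an $I\times J$ table at level $\delta$, their thresholds are at least of order $\sqrt{(I+J)\log((I+J)/\delta)}$, while the Gaussian limit calls for $\sqrt I+\sqrt J+\sqrt{2\log(1/\delta)}$. Sharp leading terms are known for sums of independent matrices, with unspecified constants in the error terms (8). Quadratic permutation statistics such as $X^2$ can be bounded by decoupling (9), at a loss in the constants.

In this work we obtain the Gaussian exponent under the exact conditional null, with an explicit correction for small counts. Our approach follows the idea of bounding a random matrix through operators that raise and lower polynomial degree, which Bandeira et al. (10) develop on Fock spaces for Gaussian series and related models. The new ingredients are estimates for these operators on the symmetric group, and a comparison argument that retains the exact exponent.

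In the rest of this paper we define the fully optimized statistic, state its p-value bound, and discuss sharpness, power and extensions. Proofs follow the references.

## 1. Problem Formulation

Let $X\in\mathbb N^{I\times J}$ have row totals $\boldsymbol r=X\mathbf 1$, column totals $\boldsymbol n=X^\top\mathbf 1$, and $M$ counts overall. Write $\hat{\boldsymbol p}=\boldsymbol r/M$. We use the null of (1).

**Definition 1** (Null Model)**.** *Given $\boldsymbol n$, the columns of $X$ are independent, and column $j$ is multinomial$(n_j,\boldsymbol p)$ for one unknown vector $\boldsymbol p$.*

Our bounds hold conditionally on $\boldsymbol r$, and hence also unconditionally. We delete empty rows and columns and assume that $I,J\ge2$. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Square roots of vectors are entrywise.

## 2. The fully optimized test statistic

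In the notation of (1),

$$E=\frac{\boldsymbol r\boldsymbol n^\top}{M},\qquad \tilde X=(X-E)\operatorname{diag}(1/\sqrt{\boldsymbol n}),\qquad S(\boldsymbol f,\boldsymbol c)=\boldsymbol f^\top\tilde X\boldsymbol c,$$

$$\gamma=\Big\langle\frac{\boldsymbol c}{\|\boldsymbol c\|},\sqrt{\frac{\boldsymbol n}{M}}\Big\rangle^2,\qquad \hat\sigma_{\boldsymbol f}^2=\sum_i\hat p_if_i^2-\Big(\sum_i\hat p_if_i\Big)^2 .$$

We standardize $S$ and maximize over all scores with a nonzero denominator:

$$T=\max_{\boldsymbol f\in\mathbb R^I,\ \boldsymbol c\in\mathbb R^J}\frac{|S(\boldsymbol f,\boldsymbol c)|}{\hat\sigma_{\boldsymbol f}\,\|\boldsymbol c\|\sqrt{1-\gamma}}.\qquad[2]$$

A tail bound for $T$ applies to every rule for selecting $\boldsymbol f,\boldsymbol c$, including alternating maximization on the full table.

**A. Comparison with Pearson's $X^2$.** Let $X_{\rm corr}=\operatorname{diag}(1/\sqrt{\boldsymbol r})\tilde X$ be the matrix decomposed in correspondence analysis. Then $T=\sqrt M\|X_{\rm corr}\|$ (Section 7.D), whereas $X^2=M\|X_{\rm corr}\|_F^2$. Thus $T$ still measures deviation in a single direction, and one SVD computes both $T$ and its optimal scores.

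## 3. Analysis of the optimized statistic

**A. p-value bound.** For $a,b,\tau>0$ define

$$\Psi(\tau)=\sqrt{\tau(a+\tau)}+\sqrt{\tau(b+\tau)}-a\operatorname{arsinh}\sqrt{\tau/a}-b\operatorname{arsinh}\sqrt{\tau/b}.$$

Call $(\tau,\kappa)$ *admissible* if $0<\kappa\le\tau$ and $2\kappa+1<M$. Given $L>0$, set

$$x(\tau,\kappa)=\sqrt\eta\,\big(\sqrt{a+\tau}+\sqrt{b+\tau}\big)+1.3\,\eta\kappa L,\qquad \eta=\frac{M}{M-2\kappa-1}.\qquad[3]$$

**Proposition 1.** *Let $a=I-1$, $b=J-1$ and $L=(\min_{ij}E_{ij})^{-1/2}$. Under the null, every admissible $(\tau,\kappa)$ satisfies*

$$\mathbb P\big(T\ge x(\tau,\kappa)\mid\boldsymbol r\big)\le\sqrt{ab}\,\exp\Big(-\frac\kappa\tau\Psi(\tau)\Big).\qquad[4]$$

*The right side also bounds the conditional expected number of singular values of $\sqrt MX_{\rm corr}$ that are at least $x(\tau,\kappa)$. Moreover, for all $u>0$ and $0<\epsilon\le1$,*

$$\mathbb P\Big(T\ge(1+\epsilon)(\sqrt a+\sqrt b)+\sqrt{2u}+L\big(1+6u/\sqrt\epsilon\big)\,\Big|\,\boldsymbol r\Big)\le\sqrt{ab}\,e^{-u}.\qquad[5]$$

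Let $p(X)$ be the infimum of the right side of Eq. [4] over admissible pairs with $x(\tau,\kappa)\le T$, capped at 1. Each such value is at least the exact conditional p-value of $T$. Hence $p(X)$ is valid, with no correction for the choice of parameters. For a given $\kappa$, put $x_0=(T-1.3\eta\kappa L)/\sqrt\eta$. If $x_0\ge\sqrt{a+\kappa}+\sqrt{b+\kappa}$, the equation $x(\tau,\kappa)=T$ has the solution

$$\tau=\frac{(x_0^2-a-b)^2-4ab}{4x_0^2}.$$

For example, consider a $101\times101$ table with all $E_{ij}=100$, where $T$ is typically near 20. Taking $\tau=\kappa=29$ shows that $T\ge26.5$ is significant at level $10^{-6}$. A matrix Bernstein bound would require $T>61$, even in the ideal form $(I+J)e^{-T^2/(2\max(a,b))}$.

Sparse tables are handled by taking $\kappa<\tau$. Suppose that all $r_i$ are of order $M/I$, all $n_j$ are of order $M/J$, and $IJ\to\infty$. At any fixed level, Eq. [5] gives the threshold $(1+o(1))(\sqrt a+\sqrt b)$ as soon as $M\gg\min(I,J)\log^2(IJ)$. This allows almost every cell to be empty.

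**B. Sharpness.** The function $\Psi$ is a reparametrization of the upper large deviation rate for real Wishart matrices (11). The next result compares Eq. [4] with the truth at every table size.

**Proposition 2.** *(i) Fix $I,J$ and $\tau=\kappa$. Let $M\to\infty$, with $\boldsymbol r/M$ and $\boldsymbol n/M$ converging to positive vectors. Then $x(\tau,\tau)\to x_0=\sqrt{a+\tau}+\sqrt{b+\tau}$, and*

$$\frac{e^{-\Psi(\tau)}}{7x_0^3}\le\lim\mathbb P\big(T\ge x(\tau,\tau)\mid\boldsymbol r\big)\le\sqrt{ab}\,e^{-\Psi(\tau)}.$$

*(ii) Eq. [4] becomes false if the constant $1.3$ in Eq. [3] is replaced by any constant below $2/3$.*

**C. Power.** At any fixed table size, $p(X)$ decays exponentially in $M$ under every fixed alternative. For weak alternatives, its rate exceeds that of any procedure that applies Eq. [1] to a held-out fraction of the counts. Details are in Section 8.

## 4. Extensions

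**A. Matrix-valued permutation sums.** Proposition 1 is a case of the following inequality.

**Proposition 3.** *Let $W_{ij}\in\mathbb R^{d_1\times d_2}$, $i,j\in[M]$, satisfy $\sum_iW_{ij}=0$ for all $j$ and $\sum_jW_{ij}=0$ for all $i$. Suppose that $\|W_{ij}\|\le L$ and*

$$\Big\|\sum_{ij}W_{ij}^\top W_{ij}\Big\|\le Ma,\qquad\Big\|\sum_{ij}W_{ij}W_{ij}^\top\Big\|\le Mb,\qquad\sum_{ij}\langle W_{ij},H\rangle^2\le M\|H\|_F^2\ \text{ for all }H.\qquad[6]$$

*Let $Y=\sum_iW_{i\pi(i)}$ for a uniform permutation $\pi$, and put $\Delta=\sum_{ij}\|W_{ij}\|_F^2/(M\sqrt{ab})$. For admissible $(\tau,\kappa)$, the number $\nu$ of singular values of $Y$ that are at least $x(\tau,\kappa)$ satisfies*

$$\mathbb E\nu\le\Delta\exp\big(-\kappa\Psi(\tau)/\tau\big).$$

*Eq. [5] also holds for $\|Y\|$, with right side $\Delta e^{-u}$.*

The last condition in Eq. [6] only fixes the scale. The first two imply $\Delta\le\sqrt{d_1d_2}$.

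**B. Restricted scores and Pearson's $X^2$.** Metadata may restrict or reweight the scores. Let $F\in\mathbb R^{I\times d_1}$ and $C\in\mathbb R^{J\times d_2}$ depend on the table only through its margins. Define

$$\boldsymbol u_i=F^\top(\boldsymbol e_i-\hat{\boldsymbol p}),\qquad\boldsymbol v_j=C^\top\Big(\frac{\boldsymbol e_j}{\sqrt{n_j}}-\frac{\sqrt{\boldsymbol n}}M\Big),\qquad\Sigma_F=\sum_i\hat p_i\boldsymbol u_i\boldsymbol u_i^\top,\qquad\Sigma_C=\sum_jn_j\boldsymbol v_j\boldsymbol v_j^\top .$$

**Proposition 4.** *Under the null, Eqs. [4] and [5] remain true in both of the following cases.*

*(i) $T$ is replaced by $\|F^\top\tilde XC\|$, where $\|\Sigma_F\|,\|\Sigma_C\|\le1$, and the parameters satisfy $a\ge\operatorname{tr}\Sigma_F$, $b\ge\operatorname{tr}\Sigma_C$ and $L\ge\max_{ij}\|\boldsymbol u_i\|\|\boldsymbol v_j\|$.*

*(ii) $T$ is replaced by $\sqrt{X^2}$, with $a=(I-1)(J-1)$, $b=1$ and $L=(\min_{ij}E_{ij})^{-1/2}$.*

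A single pair of scores corresponds to $a=b=1$. There $\Psi=x_0^2/2-O(\log x_0)$ for $x_0=2\sqrt{1+\tau}$. For a unit vector $\boldsymbol c$, the leading exponent at large counts is thus $s^2/(2\hat\sigma_{\boldsymbol f}^2(1-\gamma))$. This is the exponent of Eq. [1] with $\hat\sigma_{\boldsymbol f}^2$ in place of $1/4$.

**C. Rare rows.** Sequencing errors create rows with very few counts, and these inflate $L$. To remove their effect, fix $\theta>0$ and take $F=\operatorname{diag}(\hat p_i+\theta/I)^{-1/2}$ and $C=\mathrm{Id}$. Then Proposition 4(i) applies with $a=I-1$, $b=J-1$ and

$$L=\sqrt{(1+I/\theta)/\min_jn_j},$$

which does not involve the row totals. Outside an event whose probability is at most the right side of Eq. [4],

$$|S(\boldsymbol f,\boldsymbol c)|\le x(\tau,\kappa)\sqrt{(1-\gamma)(\hat\sigma_{\boldsymbol f}^2+\theta)}\qquad\text{for all }\boldsymbol f\in[0,1]^I,\ \|\boldsymbol c\|\le1.\qquad[7]$$

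## 5. Discussion

Eq. [1] can still be the smaller bound for a single prespecified pair, since it has no polynomial prefactor and no term in $L$. Our correction depends on the smallest expected count, so it can be conservative when the signal is spread over many cells. The polynomial gap in Proposition 2(i) and the best constant in Proposition 2(ii) remain open. We have considered only the exact null, and make no claim about the robustness to overdispersion observed empirically in (1).

## 6. Conclusion

Finite-sample validity of OASIS requires neither fixed scores nor data splitting. The scores can be optimized on the whole table and standardized by their empirical variance. The resulting p-value is deterministic, explicit, and has the exponent of the Gaussian limit.

---

1. TZ Baharav, D Tse, J Salzman, OASIS: An interpretable, finite-sample valid alternative to Pearson's $X^2$ for scientific discovery. *Proc. Natl. Acad. Sci.* **121**, e2304671121 (2024). Numbering follows the preprint.
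2. L Goldstein, Ü Işlak, Concentration inequalities via zero bias couplings. arXiv:1304.5001 (2013).
3. RF Barber, Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables. arXiv:2404.06457 (2024).
4. SJ Haberman, Tests for independence in two-way contingency tables based on canonical correlation and on linear-by-linear interaction. *Ann. Stat.* **9**, 1178–1186 (1981).
5. D Duan, H Lyu, W Powell, Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616 (2026).
6. L Mackey, MI Jordan, RY Chen, B Farrell, JA Tropp, Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* **42**, 906–945 (2014).
7. C Cheng, RF Barber, Concentration inequalities for exchangeable tensors and matrix-valued data. arXiv:2601.20152 (2026).
8. T Brailovskaya, R van Handel, Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* **34** (2024).
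9. M Zou, J Xu, P Ding, F Han, Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018 (2026).
10. AS Bandeira, D Kunisky, P Nizić-Nikolac, L Pesenti, R Wang, Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982 (2026).
11. SN Majumdar, M Vergassola, Large deviations of the maximum eigenvalue for Wishart and Gaussian random matrices. *Phys. Rev. Lett.* **102**, 060601 (2009).
12. BE Sagan, *The Symmetric Group*. (Springer), 2nd ed. (2001).
13. D Ellis, E Friedgut, H Pilpel, Intersecting families of permutations. *J. Am. Math. Soc.* **24**, 649–682 (2011).
14. JM Combes, L Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.* **34**, 251–270 (1973).
15. W Hoeffding, A combinatorial central limit theorem. *Ann. Math. Stat.* **22**, 558–566 (1951).
16. A Edelman, Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* **9**, 543–560 (1988).

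## 7. Proofs

We first prove Proposition 3. Functions of $\pi$ split into orthogonal levels, and multiplication by $Y$ connects only equal or adjacent levels. We bound these blocks, and deduce that singular vectors with large singular values have little mass on the constant functions. That mass equals $\mathbb E\nu$.

Throughout, $A=\sqrt{a+\tau}$, $B=\sqrt{b+\tau}$ and $x_0=A+B$. Direct calculation gives

$$\Psi(\tau)=\int_0^{\sqrt\tau}2y\Big(\operatorname{artanh}\frac yA+\operatorname{artanh}\frac yB\Big)dy,\qquad\Psi'(\tau)=\frac{\sqrt\tau}A+\frac{\sqrt\tau}B,\qquad\frac{d\Psi}{dx_0}=2\sqrt\tau.\qquad[8]$$

### A. Levels on the symmetric group

We use the following standard facts (12). The irreducible representations $\rho_\lambda$ of the symmetric group are indexed by partitions $\lambda$ of $M$, and can be taken real orthogonal. The dimension $D_\lambda$ is $M!$ divided by the product of the hook lengths. Restricted to the stabilizer of a point, $\rho_\lambda$ is the direct sum of the representations obtained by deleting one corner box, each occurring once. Every real function has a unique expansion

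$$\varphi(\pi)=\sum_\lambda\langle\Phi_\lambda,\rho_\lambda(\pi)\rangle,\qquad\text{and}\qquad\mathbb E\varphi^2=\sum_\lambda\|\Phi_\lambda\|_F^2/D_\lambda.\qquad[9]$$

*Level $k$* consists of the functions involving only partitions with first row $\lambda_1=M-k$. Let $P_k$ be the orthogonal projection onto it, acting coordinatewise on vector-valued functions. Level 0 consists of the constants.

Let $\Omega=[M]^2$. For a function $g$ on $\Omega^k$, equipped with the Euclidean norm, define

$$\mathcal I_kg(\pi)=\sum_{i_1,\dots,i_k\text{ distinct}}g\big((i_1,\pi(i_1)),\dots,(i_k,\pi(i_k))\big).$$

The first assertion of the next lemma is known (13).

**Lemma 1.** *For $k<M$, the range of $\mathcal I_k$ is the sum of levels $0,\dots,k$. On the component $\lambda=(M-k,\mu)$, the operator $\mathcal I_k\mathcal I_k^*$ is the scalar $D_\mu/D_\lambda$. If $2k\le M$, then*

$$\binom{M-1}k^{-1}\le\frac{D_\mu}{D_\lambda}\le\binom Mk^{-1}\frac{M-k+1}{M-2k+1}.\qquad[10]$$

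*Proof.* We have $\mathcal I_k\mathcal I_k^*\varphi(\pi)=\mathbb E_{\pi'}[\chi(\pi'^{-1}\pi)\varphi(\pi')]$, where $\chi$ counts ordered $k$-tuples of distinct fixed points. This $\chi$ is the character of the action on such tuples. So the operator acts on component $\lambda$ as $m_\lambda/D_\lambda$, where $m_\lambda$ is the multiplicity of $\rho_\lambda$ in that action.

By Frobenius reciprocity and the restriction rule, $m_\lambda$ counts the ways to reduce $\lambda$ to the single row $(M-k)$ by deleting one corner box at a time. It is positive exactly when $\lambda_1\ge M-k$, and it equals $D_\mu$ when $\lambda=(M-k,\mu)$. This proves the first two claims.

Let $\mu'_j$ be the column lengths of $\mu$. The hook formula gives

$$\frac{D_\mu}{D_\lambda}=\binom Mk^{-1}\prod_{j=1}^k\Big(1+\frac{\mu'_j}{M-k-j+1}\Big).$$

The product is at least $1+k/(M-k)$, which yields the lower bound. For the upper bound, use $1+mt\le(1+t)^m$ to obtain one factor per box. When the boxes are listed column by column, the $j$-th lies in a column of index at most $j$. Hence the product is at most

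$$\prod_{j=1}^k\Big(1+\frac1{M-k-j+1}\Big)=\frac{M-k+1}{M-2k+1}.\qquad\square$$

### B. Bounds on the blocks

Regard $Y$ as the operator $\psi(\pi)\mapsto Y(\pi)\psi(\pi)$ from $\mathbb R^{d_2}$-valued to $\mathbb R^{d_1}$-valued functions, with $\|\psi\|^2=\mathbb E\|\psi(\pi)\|^2$.

**Lemma 2.** *$P_lYP_k=0$ whenever $|l-k|\ge2$. If $2k+2\le M$, then*

$$\|P_{k+1}YP_k\|^2\le\frac{(M-k)(a+k)}{M-2k-1},\qquad\|P_kYP_{k+1}\|^2\le\frac{(M-k)(b+k)}{M-2k-1}.$$

*Proof.* Separate the terms of $Y$ whose index belongs to $\{i_1,\dots,i_k\}$. This gives $Y\mathcal I_kg=\mathcal I_{k+1}h+\mathcal I_kg'$, where

$$h(z_0,\dots,z_k)=W_{z_0}g(z_1,\dots,z_k),\qquad g'(z_1,\dots,z_k)=\sum_{l=1}^kW_{z_l}g(z_1,\dots,z_k).$$

By Lemma 1, $Y$ raises the level by at most one. The same holds for $Y^\top$, which proves the first claim.

Let $\psi$ lie in level $k$, and put $g=\mathcal I_k^*(\mathcal I_k\mathcal I_k^*)^{-1}\psi$, with the inverse taken on that level. Then $\mathcal I_kg=\psi$, the function $g$ is symmetric in its arguments, and $\|g\|^2\le\binom{M-1}k\|\psi\|^2$ by Eq. [10].

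Let $\bar h$ be the symmetrization of $h$, so that $\mathcal I_{k+1}\bar h=\mathcal I_{k+1}h$. Since $g$ is symmetric,

$$(k+1)\|\bar h\|^2=\|h\|^2+k\langle h,h'\rangle,$$

where $h'$ is $h$ with its first two arguments exchanged. By Eq. [6], $\|h\|^2\le Ma\|g\|^2$.

For the second term, fix $z_2,\dots,z_k$. Write $g_z=g(z,z_2,\dots,z_k)$ and $\Theta_{rst}=\sum_zW_z[r,s]\,g_z[t]$. Then

$$\sum_{z,z'}\langle W_zg_{z'},W_{z'}g_z\rangle=\sum_{r,s,t}\Theta_{rst}\Theta_{rts}\le\sum_t\Big\|\sum_zg_z[t]\,W_z\Big\|_F^2\le M\sum_z\|g_z\|^2 .$$

Here we used Cauchy–Schwarz and then the adjoint form of the last condition in Eq. [6]. Summing over $z_2,\dots,z_k$ gives $(k+1)\|\bar h\|^2\le M(a+k)\|g\|^2$.

Finally, $P_{k+1}Y\psi=P_{k+1}\mathcal I_{k+1}\bar h$. Eq. [10] at level $k+1$ gives

$$\|P_{k+1}Y\psi\|^2\le\binom M{k+1}^{-1}\frac{M-k}{M-2k-1}\cdot\frac{M(a+k)}{k+1}\binom{M-1}k\|\psi\|^2=\frac{(M-k)(a+k)}{M-2k-1}\|\psi\|^2 .$$

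Applying this to $Y^\top$ and taking adjoints gives the other bound. $\square$

The diagonal block vanishes for Gaussian matrices. Here it is the source of the finite-count correction.

**Lemma 3.** *If $2k+2\le M$, then $\|P_kYP_k\|\le kML/(M-2k)$.*

*Proof.* For scalar $\varphi$ in level $k$, expanded as in Eq. [9], let $q_{ij}(\varphi)=\mathbb E[\varphi^2\mid\pi(i)=j]$. For $\lambda=(M-k,\mu)$, put $\lambda^-=(M-k-1,\mu)$. In the space of $\rho_\lambda$, let $Q_i$ project onto the constituent $\lambda^-$ of the stabilizer of $i$.

Fix $\pi_0$ with $\pi_0(i)=j$, so that $\rho_\lambda(\pi_0)Q_i=Q_j\rho_\lambda(\pi_0)$. Given $\pi(i)=j$, we can write $\pi=\pi_0\pi'$ with $\pi'$ uniform in the stabilizer of $i$.

The partitions $\lambda^-$ are distinct, and all other constituents of the restrictions have first row $M-k$. Hence, as a function of $\pi'$, the coefficient of $\varphi$ at $\lambda^-$ is

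$$Q_i\rho_\lambda(\pi_0)^\top\Phi_\lambda Q_i=\rho_\lambda(\pi_0)^\top Q_j\Phi_\lambda Q_i .$$

Eq. [9] on the stabilizer now gives

$$q_{ij}(\varphi)\ge\sum_\lambda\frac{\|Q_j\Phi_\lambda Q_i\|_F^2}{D_{\lambda^-}}\ge\sum_\lambda\frac{\|Q_j\Phi_\lambda\|_F^2+\|\Phi_\lambda Q_i\|_F^2-\|\Phi_\lambda\|_F^2}{D_{\lambda^-}}=:l_{ij}(\varphi).$$

The second step holds because the numerators differ by $\|(\mathrm{Id}-Q_j)\Phi_\lambda(\mathrm{Id}-Q_i)\|_F^2$. Thus $\omega_{ij}=q_{ij}-l_{ij}$ is a nonnegative quadratic form.

The average of the $Q_i$ commutes with $\rho_\lambda$, so by Schur's lemma it equals $(D_{\lambda^-}/D_\lambda)\mathrm{Id}$. The average of $q_{ij}(\varphi)$ is $\|\varphi\|^2$. Therefore

$$\frac1{M^2}\sum_{ij}\omega_{ij}(\varphi)=\sum_\lambda\Big(\frac{D_\lambda}{D_{\lambda^-}}-1\Big)\frac{\|\Phi_\lambda\|_F^2}{D_\lambda}\le\frac k{M-2k}\|\varphi\|^2.\qquad[11]$$

For the inequality, the lower bound in Eq. [10] for $M$ and the upper bound for $M-1$ give $D_\lambda/D_{\lambda^-}\le(M-k)/(M-2k)$.

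Now let $\varphi,\psi$ be vector-valued functions in level $k$, and use the same letters for the polarized forms. We have

$$\langle\varphi,Y\psi\rangle=\frac1M\sum_{ij}\sum_{r,s}W_{ij}[r,s]\,q_{ij}(\varphi_r,\psi_s).$$

The form $l_{ij}$ is a sum of a term depending only on $i$ and a term depending only on $j$. Since $W$ has zero row and column sums, we may replace $q_{ij}$ by $\omega_{ij}$. As $\omega_{ij}$ is nonnegative,

$$|\langle\varphi,Y\psi\rangle|\le\frac LM\sum_{ij}\Big(\sum_r\omega_{ij}(\varphi_r)\Big)^{1/2}\Big(\sum_s\omega_{ij}(\psi_s)\Big)^{1/2}.$$

Cauchy–Schwarz and Eq. [11] complete the proof. $\square$

### C. Proof of Proposition 3

The argument is a discrete maximum principle, in the spirit of decay estimates for eigenfunctions (14). Write $x=x(\tau,\kappa)$ and $K=\lceil\kappa\rceil$. We may assume that $\mathbb E\nu>0$.

**Singular subspaces.** Collect the singular values of the operator $Y$ that are at least $x$ in a diagonal matrix $\Lambda$. Let $U,V$ be the isometries formed by their left and right singular vectors, so that $YV=U\Lambda$ and $Y^\top U=V\Lambda$.

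The operator $UU^*$ is multiplication by the spectral projection of $Y(\pi)Y(\pi)^\top$ for $[x^2,\infty)$, whose trace is $\nu$. The constant coordinate vectors form an orthonormal basis of level 0. The same reasoning applies to $V$, and so

$$\mathbb E\nu=\|P_0U\|_F^2=\|P_0V\|_F^2.\qquad[12]$$

For $0\le k<K$ put

$$y_k=\sqrt{\tau(1-k/\kappa)},\qquad A_k=\sqrt{A^2-y_k^2},\qquad B_k=\sqrt{B^2-y_k^2}.$$

Admissibility gives $2k+2\le M$, $A_k^2\ge a+k$ and $B_k^2\ge b+k$.

Let $\alpha_k=\|P_kU\|$ and $\beta_k=\|P_kV\|$, both at most 1. We have $x\alpha_k\le\|P_kU\Lambda\|=\|P_kYV\|$, and likewise for $\beta_k$. For $k<K$, Lemmas 2 and 3 therefore give

$$\begin{aligned}x\alpha_k&\le\sqrt\eta\,(A_{k-1}\beta_{k-1}+B_k\beta_{k+1})+\eta kL\beta_k,\\x\beta_k&\le\sqrt\eta\,(B_{k-1}\alpha_{k-1}+A_k\alpha_{k+1})+\eta kL\alpha_k,\end{aligned}\qquad[13]$$

where terms with index $-1$ are omitted.

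**Comparison sequences.** Set

$$t_k=\sqrt{\frac{A+y_k}{A-y_k}},\qquad s_k=\sqrt{\frac{B+y_k}{B-y_k}}.$$

Define $\bar\alpha_K=\bar\beta_K=1$, and recursively $\bar\alpha_k=\bar\beta_{k+1}/s_k$ and $\bar\beta_k=\bar\alpha_{k+1}/t_k$. We show that these sequences satisfy the strict reverse of Eq. [13].

For $1\le k<K$,

$$A_{k-1}\bar\beta_{k-1}+B_k\bar\beta_{k+1}=(A-y_{k-1}+B+y_k)\bar\alpha_k<(A+B)\bar\alpha_k .$$

For $k=0$ the left side is $(B+\sqrt\tau)\bar\alpha_0$, which is also below $(A+B)\bar\alpha_0$. The computation for the second line is symmetric.

For the diagonal terms, the recursion gives

$$\log\frac{\bar\alpha_k}{\bar\beta_k}=\sum_{j=k}^{K-1}(-1)^{j-k}\log t_j-\sum_{j=k}^{K-1}(-1)^{j-k}\log s_j .$$

Both $\log t_j$ and $\log s_j$ are positive and decreasing, so $1/s_k\le\bar\alpha_k/\bar\beta_k\le t_k$. For $k\ge1$ let $w=\sqrt{1-k/\kappa}$, which is at least $y_k/A$ and $y_k/B$. Then

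$$k\max(s_k,t_k)\le\kappa(1-w^2)\sqrt{\frac{1+w}{1-w}}=\kappa\sqrt{(1+w)^3(1-w)}\le\frac{3\sqrt3}4\kappa<1.3\kappa .$$

In view of Eq. [3], this proves the strict reverse inequalities.

Let $m$ be the largest of the ratios $\alpha_k/\bar\alpha_k$ and $\beta_k/\bar\beta_k$ over $k\le K$. If $m>1$, it is attained at some $k<K$, say with $\alpha_k=m\bar\alpha_k$. Eq. [13] then gives $x\alpha_k<mx\bar\alpha_k$, a contradiction. Hence $m\le1$, and

$$\alpha_1\beta_1\le\bar\alpha_1\bar\beta_1=\prod_{k=1}^{K-1}(s_kt_k)^{-1}.\qquad[14]$$

**Mass at level zero.** Since $\mathbb EY=0$, we have $P_0Y=P_0YP_1$. By Eq. [12],

$$x^2\,\mathbb E\nu\le\|P_0YV\|_F^2\le\beta_1^2\|P_0Y\|_F^2=\beta_1^2\,\mathbb E\|Y(\pi)\|_F^2 .$$

The same bound holds with $\alpha_1^2$, and hence with $\alpha_1\beta_1$. Each entry of $Y$ has mean zero and is $\mathcal I_1$ applied to the corresponding entry of $W$. So Lemma 1 gives

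$$\mathbb E\|Y(\pi)\|_F^2\le\frac1{M-1}\sum_{ij}\|W_{ij}\|_F^2\le\eta\sqrt{ab}\,\Delta .$$

Also $x^2\ge\eta(A+B)^2\ge\eta(A+\sqrt\tau)(B+\sqrt\tau)=\eta\sqrt{ab}\,s_0t_0$. Combining these bounds with Eq. [14] gives

$$\mathbb E\nu\le\Delta\prod_{k=0}^{K-1}(s_kt_k)^{-1}.$$

The quantity $\log(s_kt_k)=\operatorname{artanh}(y_k/A)+\operatorname{artanh}(y_k/B)$ is nonnegative and decreasing for real $k\in[0,\kappa]$. Its sum over $k=0,\dots,K-1$ is therefore at least its integral over $[0,\kappa]$. Substituting $y=y_k$ and using Eq. [8], this integral equals $\kappa\Psi(\tau)/\tau$. This proves the bound on $\mathbb E\nu$.

**Deriving Eq. [5].** Choose $\tau$ so that $x_0=(1+\epsilon)(\sqrt a+\sqrt b)+\sqrt{2u}$. By Eq. [8], $d\Psi/dx_0=2\sqrt\tau\ge x_0-\sqrt a-\sqrt b$. Integrating gives $\Psi(\tau)\ge u$, so $\kappa=\tau u/\Psi(\tau)$ is at most $\tau$.

One of $A/\sqrt a$ and $B/\sqrt b$ is at least $1+\epsilon$, say the first. Then $\tau/A^2\ge1-(1+\epsilon)^{-2}\ge3\epsilon/4$. Eq. [8] gives

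$$\Psi(\tau)\ge\frac{2\tau^{3/2}}{3A}\ge\tau\sqrt{\epsilon/3},$$

and so $\kappa\le u\sqrt{3/\epsilon}$. Since $3.3\sqrt3<6$, the event in Eq. [5] implies $\|Y(\pi)\|\ge x_0+(3.3\kappa+1)L$.

Always $\|Y(\pi)\|\le ML$, so this event is empty unless $2\kappa+1<M$. In that case it implies

$$\|Y(\pi)\|/\eta\ge\|Y(\pi)\|-(2\kappa+1)L\ge x_0+1.3\kappa L,$$

and hence $\|Y(\pi)\|\ge x(\tau,\kappa)$. Its probability is at most $\mathbb E\nu\le\Delta e^{-u}$. $\square$

### D. Proofs of the p-value bounds

**Proposition 4(i).** Take lists $\iota:[M]\to[I]$ and $\jmath:[M]\to[J]$ in which $i$ occurs $r_i$ times and $j$ occurs $n_j$ times. Under the null the row labels of the observations are i.i.d., so given $\boldsymbol r$ their order is uniform. We may thus write

$$X_{ij}=\#\{m:\iota(m)=i,\ \jmath(\pi(m))=j\}.$$

The margins of $X-E$ vanish, and $\sum_ir_i\boldsymbol u_i=0$ and $\sum_jn_j\boldsymbol v_j=0$. Therefore

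$$F^\top\tilde XC=\sum_{ij}X_{ij}\boldsymbol u_i\boldsymbol v_j^\top=\sum_mW_{m\pi(m)},\qquad W_{ml}=\boldsymbol u_{\iota(m)}\boldsymbol v_{\jmath(l)}^\top .$$

This array has zero row and column sums, and $\|W_{ml}\|\le L$. Moreover,

$$\frac1M\sum W_{ml}^\top W_{ml}=(\operatorname{tr}\Sigma_F)\Sigma_C,\qquad\frac1M\sum W_{ml}W_{ml}^\top=(\operatorname{tr}\Sigma_C)\Sigma_F,\qquad\frac1M\sum\langle W_{ml},H\rangle^2=\|\Sigma_F^{1/2}H\Sigma_C^{1/2}\|_F^2 .$$

So Eq. [6] holds, $\Delta\le\sqrt{ab}$, and Proposition 3 applies.

**Proposition 1.** Take $F=\operatorname{diag}(\hat{\boldsymbol p})^{-1/2}$ and $C=\mathrm{Id}$, so that $Y=\sqrt MX_{\rm corr}$. The matrices $\Sigma_F$ and $\Sigma_C$ are the projections orthogonal to $\sqrt{\boldsymbol r}$ and $\sqrt{\boldsymbol n}$, with traces $I-1$ and $J-1$. Also

$$\|\boldsymbol u_i\|^2\|\boldsymbol v_j\|^2=\Big(\frac1{\hat p_i}-1\Big)\Big(\frac1{n_j}-\frac1M\Big)\le\frac1{E_{ij}}.$$

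For $\boldsymbol f=F\boldsymbol\xi$ we have $S=\boldsymbol\xi^\top Y\boldsymbol c$, $\hat\sigma_{\boldsymbol f}=\|\Sigma_F\boldsymbol\xi\|$ and $\|\boldsymbol c\|\sqrt{1-\gamma}=\|\Sigma_C\boldsymbol c\|$. Since $Y=\Sigma_FY\Sigma_C$, it follows that $T=\|Y\|$. Proposition 3 now gives all the claims.

**Proposition 4(ii).** Stack each $W_{ml}$ of the previous case into a column vector. Each has rank one, so its norm is unchanged. The last condition in Eq. [6] is also unchanged, and it now coincides with the second condition for $b=1$. The first holds with equality for $a=(I-1)(J-1)$, and $\Delta=\sqrt a$. The norm of the stacked sum is $\sqrt{X^2}$.

**Eq. [7].** Here $\Sigma_F\preceq F^\top\operatorname{diag}(\hat{\boldsymbol p})F\preceq\mathrm{Id}$, and $\Sigma_F$ has rank $I-1$. The vectors $F\boldsymbol e_i$ and $F\hat{\boldsymbol p}$ are nonnegative, with squared norms at most $I/\theta$ and $1$. Hence $\|\boldsymbol u_i\|^2\le1+I/\theta$.

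Subtracting the constant $\hat{\boldsymbol p}^\top\boldsymbol f$ from $\boldsymbol f\in[0,1]^I$ leaves $S$ unchanged. The result is $F\boldsymbol\xi$ with $\|\boldsymbol\xi\|^2\le\hat\sigma_{\boldsymbol f}^2+\theta$. Finally, $|S|\le\|\boldsymbol\xi\|\,\|F^\top\tilde X\|\,\|\Sigma_C\boldsymbol c\|$. $\square$

### E. Proof of Proposition 2

**Part (i).** The entries of $Y=\sqrt MX_{\rm corr}$ have covariance $\frac M{M-1}\Sigma_F\otimes\Sigma_C$, and $L\to0$. The combinatorial central limit theorem (15), applied to linear combinations of the entries, gives the classical limit $T\xrightarrow{D}\|G\|$. Here $G$ is an $a\times b$ standard Gaussian matrix. The limit in the statement is thus $\mathbb P(\|G\|\ge x_0)$, and Eq. [4] gives the upper bound.

For the lower bound, assume $a\le b$ and put $d=b-a$. The unordered eigenvalues of $GG^\top$ have density (16)

$$\frac1{Z_{a,b}}\prod_iz_i^{(d-1)/2}e^{-z_i/2}\prod_{i<j}|z_i-z_j|,\qquad Z_{a,b}=a!\,2^{ab/2}\pi^{-a/2}\prod_{i=1}^a\Gamma\big(\tfrac i2\big)\Gamma\big(\tfrac{d+i}2\big).$$

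Integrating out all but one variable, the mean density of singular values at $x_0$ is

$$\varrho(x_0)=\frac{2^{(3-a-b)/2}\sqrt\pi}{\Gamma(a/2)\Gamma(b/2)}\,x_0^de^{-x_0^2/2}\ \mathbb E\big|\det(x_0^2\,\mathrm{Id}-G_{a-1}G_{a-1}^\top)\big|,\qquad[15]$$

where $G_j$ is a $j\times(j+d)$ standard Gaussian matrix.

By Cauchy–Binet, $h_j=\mathbb E\det(x_0^2\,\mathrm{Id}-G_jG_j^\top)$ equals $\sum_l(-1)^l\binom jl\binom{j+d}l\,l!\,x_0^{2(j-l)}$. These are the monic Laguerre polynomials in $x_0^2$, so $h_0=1$ and

$$h_{j+1}=(x_0^2-d-2j-1)h_j-j(j+d)h_{j-1}.$$

For $0\le s\le a$ let $R(s)=(A+\sqrt{A^2-s})(B+\sqrt{A^2-s})$. This function is decreasing, is at most $x_0^2$, and satisfies

$$R(s)=x_0^2-d-2s-s(s+d)/R(s).$$

Comparing the last two displays, induction gives $h_j/h_{j-1}\ge R(j)$ for $1\le j\le a$. Therefore

$$\log h_{a-1}\ge\int_1^a\log R\ \ge\int_0^a\log R-2\log x_0 .$$

The integral is

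$$\int_0^a\log R=\frac{x_0^2}2-d\log x_0+\frac a2\log\frac ae+\frac b2\log\frac be-\Psi(\tau).$$

To verify this, hold $A,B$ fixed and vary $a$, with $b=a+d$ and $\tau=A^2-a$. Both sides tend to 0 as $a\to0$. By the integral formula in Eq. [8], both have derivative $\log R(a)$.

Stirling's bound gives $\Gamma(m/2)\le e^{1/6}\sqrt{4\pi/m}\,(m/2e)^{m/2}$ for $m\ge1$. Substituting into Eq. [15], and using $\mathbb E|\det|\ge h_{a-1}$, we obtain

$$\varrho(x_0)\ge\tfrac14\sqrt{ab}\,x_0^{-2}e^{-\Psi}.$$

This holds for every $x_0>\sqrt a+\sqrt b$. Since $x_0\ge2$ and $d\Psi/dx_0=2\sqrt\tau\le x_0$,

$$-\frac d{dx_0}\big(x_0^{-3}e^{-\Psi}\big)\le\tfrac74\,x_0^{-2}e^{-\Psi}.$$

Integrating, the expected number of singular values above $x_0$ is at least $\sqrt{ab}\,e^{-\Psi}/(7x_0^3)$. There are only $a\le\sqrt{ab}$ singular values, so the lower bound follows.

**Part (ii).** Suppose Eq. [4] holds with a constant $c_0$ in place of $1.3$; we may assume $c_0\ge0$. Take $I=J=2$ and $r_1=n_1=\lfloor\sqrt{mM}\rfloor$, and let $M\to\infty$ with $m$ fixed. Then $L\to m^{-1/2}$, the count $X_{11}$ converges in law to $N\sim\mathrm{Poisson}(m)$, and $T\xrightarrow{D}|N-m|/\sqrt m$. With $\tau=\kappa=\epsilon^2m$, we get

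$$\mathbb P\big(N-m>2\sqrt{m(1+\tau)}+c_0\tau\big)\le e^{-\Psi(\tau)}.$$

Now let $m\to\infty$. We have $\Psi(\tau)/m\to2\epsilon^2$. By Cramér's theorem, the left side decays at rate $(1+v)\log(1+v)-v$, where $v=2\epsilon+c_0\epsilon^2$. Expanding this rate gives

$$2\epsilon^2+(2c_0-\tfrac43)\epsilon^3+O(\epsilon^4)\ge2\epsilon^2 .$$

Letting $\epsilon\to0$ shows that $c_0\ge2/3$. $\square$

## 8. Power analysis

Fix $I$ and $J$. Let the columns be independent multinomial$(n_j,\boldsymbol p^{(j)})$, with the $\boldsymbol p^{(j)}$ not all equal. Suppose that $n_j/M\to q_j>0$ and that $\bar{\boldsymbol p}=\sum_jq_j\boldsymbol p^{(j)}$ is positive. By the law of large numbers, $X_{\rm corr}$ converges in probability to the nonzero matrix with entries $(p_i^{(j)}-\bar p_i)\sqrt{q_j/\bar p_i}$. Let $\rho_*$ be its norm, and put $\ell=(\min_{ij}\bar p_iq_j)^{-1/2}$.

**Proposition 5.** *If $0<\theta<1/2$ and*

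$$2\sqrt{\frac\theta{1-2\theta}}+\frac{1.3\,\ell\theta}{1-2\theta}<\rho_*,\qquad[16]$$

*then $p(X)\le e^{-2\theta M}$ with probability tending to one.*

*Proof.* Choose $\theta'\in(\theta,1/2)$ that also satisfies Eq. [16], and take $\tau=\kappa=\theta'M$. In probability, $\sqrt ML\to\ell$ and $T/\sqrt M\to\rho_*$. So $x(\tau,\kappa)/\sqrt M$ tends to the left side of Eq. [16] at $\theta'$, and $T\ge x(\tau,\kappa)$ with probability tending to one. Finally, $\Psi(\theta'M)=2\theta'M-O(\log M)$. $\square$

**A. Comparison with data splitting.** As $\ell\rho_*\to0$, Eq. [16] allows the rate $2\theta=(1-O(\ell\rho_*))\rho_*^2/2$.

Suppose instead that Eq. [1] is applied to a held-out fraction $\phi<1$ of each column, with any scores. Let $T'$ be the statistic of Eq. [2] on the held-out table. The exponent obtained is

$$\frac{2S^2}{1-\gamma}\le2\hat\sigma_{\boldsymbol f}^2\,T'^2=4\hat\sigma_{\boldsymbol f}^2\,\phi\cdot\frac{M\rho_*^2}2\,\big(1+o_{\mathbb P}(1)\big).$$

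For weak alternatives, the new p-value therefore has an exponent larger by a factor of at least $(1-O(\ell\rho_*))/(4\hat\sigma_{\boldsymbol f}^2\phi)$. The factor $1/\phi$ comes from testing on all the counts, and the factor $1/(4\hat\sigma_{\boldsymbol f}^2)\ge1$ comes from using the empirical variance.
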